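# Smooth Imitation Learning: Policy Improvement in Two Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the policy improvement theorem of Le, Yue and Carr for smooth imitation learning. It bounds, independently of the time horizon, the change in loss when a policy is averaged with a newly learned one. The assumptions are that the inputs are unaffected by the actions, the loss is convex and Lipschitz as a function of the action, the current policy is a contraction in its past actions, and the learned policy has uniformly bounded loss and distance from the current one. We prove the theorem in two inequalities, by looking at the time when the old and new trajectories are farthest apart. No induction, geometric series or auxiliary lemma is needed. The proof also divides the original error term by $1+L_\Pi$, where $L_\Pi<1$ is the contraction constant, and an example shows that the resulting horizon-independent bound is optimal.

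## 1 Introduction

A policy that imitates an expert in a continuous task, such as steering a broadcast camera, usually takes its own recent actions as input. Changing the policy therefore changes the states on which it is evaluated. Iterative methods such as conservative policy iteration [2] and SEARN [1] limit this drift by mixing each newly learned policy into the current one with a small weight $\beta$. In the analysis of SEARN, $\beta$ has to shrink as the horizon grows.

Le, Yue and Carr [4, Theorem 4.1] showed that the horizon plays no role when the policies are contractions in their past actions and are averaged deterministically. Their proof follows the two trajectories step by step. It rests on a bound for the distance between states, with a constant chosen in advance and an induction that is left to the reader.

In this paper, we show that the trajectories need not be followed at all. Their largest gap is at most the size of the policy update plus a fixed fraction of that same gap. This bounds the gap at once, and convexity then gives the theorem.

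## 2 Problem Setup

We use the setting of [4]. Actions lie in a convex subset of a normed space. A state

$$s_t=[x_t,\,y_{t-1},\ldots,y_{t-\tau}]$$

holds an external input $x_t$ and the last $\tau\ge1$ actions. For two states with the same input, $\|s'-s\|$ is the largest distance between corresponding stored actions. The proof in [4] is written for $\tau=1$.

A deterministic policy $\pi$ is rolled out from a starting state $s_0$ by setting $y_t=\pi(s_t)$ for $t=0,\ldots,T$. The inputs do not depend on the actions. The loss of $\pi$ is

$$L(\pi)=\mathbb E\Big[\frac1T\sum_{t=1}^T\ell(s_t,y_t)\Big],$$

where the expectation, assumed finite, is over $s_0$ and any randomness in the inputs.

Given the current policy $\pi$, a learned policy $\widehat\pi$ and a weight $\beta\in[0,1]$, the updated policy is

$$\pi'=\beta\widehat\pi+(1-\beta)\pi .$$

The hypotheses of [4], in the form used in its proof, are the following. For all states $s,s'$ with the same input:

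- **(A1) Convex loss.** The function $\ell(s,\cdot)$ is convex.
- **(A2) Lipschitz loss.** $\ell(s',\pi(s'))-\ell(s,\pi(s))\le L_\ell\,\|\pi(s')-\pi(s)\|$, with $L_\ell\ge0$.
- **(A3) Self-smooth policy.** $\|\pi(s')-\pi(s)\|\le L_\Pi\|s'-s\|$, with $0\le L_\Pi<1$.
- **(A4) Regression quality.** $\ell(s,\widehat\pi(s))\le\epsilon$ and $\|\widehat\pi(s)-\pi(s)\|\le\delta$.

Condition (A2) is the Lipschitz property that takes [4] from its inequality (5) to its inequality (6). It holds whenever the loss depends only on the input and the action and is $L_\ell$-Lipschitz in the action. We assume no smoothness of $\widehat\pi$.

## 3 Our Contributions

Our analysis differs from that of [4] in three respects:

- **One inequality controls the drift.** The original proof passes from losses to action gaps and from action gaps to state gaps. It then bounds the state gaps by induction and substitutes back. We replace this chain by a single inequality for a single number.
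- **Memory costs nothing.** The same lines cover every $\tau$, since there is no recurrence to solve.
- **The constant comes out of the proof.** We obtain $\delta/(1-L_\Pi)$ where [4] has $(1+L_\Pi)\delta/(1-L_\Pi)$. No smaller value works for all horizons.

The ingredients have earlier sources. The convexity step is the one in [4]. Bounding a distance by a fraction of itself is a classical device for contractions, and Palais [5] uses it to shorten the proof of Banach's fixed point theorem. We apply it to the largest gap between two whole roll-outs. Regarding one policy as a disturbance of another, stable one is standard in control, and Tu, Robey, Zhang and Matni [6] develop this view for imitation learning through incremental gain stability.

The closest later result is Theorem 5.6 of Le, Kang, Yue and Carr [3], which evaluates $\widehat\pi$ on the states visited by $\pi$. Its error term contains a factor $1/(1-\beta)$, so it does not recover the theorem of [4] for $\beta$ near $1$. Appendix B proves that result by our argument as well, without this factor. None of the cited results is used in our proofs.

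## 4 Approach

### 4.1 Largest Gap Approach

Roll out $\pi$ and $\pi'$ side by side, through states $s_t$ and $s_t'$, and let $D$ be the largest distance between their actions. Consider $\pi(s_t')$, the action that the old policy would take in the new state.

This action is within $\beta\delta$ of the new action, because the two policies are close. It is within $L_\Pi D$ of the old action, because $\pi$ contracts. At the worst time step these two facts give $D\le\beta\delta+L_\Pi D$.

The same action also controls the loss. The new action is a convex combination of $\pi(s_t')$, which is near the old action, and $\widehat\pi(s_t')$, whose loss is at most $\epsilon$.

### 4.2 Theoretical Guarantee

**Theorem 4.1 (Policy Improvement).** *Assume (A1)–(A4), and let $K\ge\delta/(1-L_\Pi)$. For every horizon $T$ and every $\beta\in[0,1]$,*

$$L(\pi')-L(\pi)\le\beta\big[\epsilon-L(\pi)+(1-\beta)L_\ell L_\Pi K\big].\tag{1}$$

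*In particular, $L(\pi')<L(\pi)$ whenever $\beta>0$ and $(1-\beta)L_\ell L_\Pi K<L(\pi)-\epsilon$.*

The complete proof is in Appendix A. The theorem of [4] is the case

$$K=\delta+L_\Pi C=\frac{(1+L_\Pi)\,\delta}{1-L_\Pi},\qquad\text{where } C=\max\Big\{\delta,\frac{2\delta}{1-L_\Pi}\Big\}.$$

Its condition $\beta>1-\frac{L(\pi)-\epsilon}{L_\ell L_\Pi K}$ is ours before the denominator is cleared. The requirement $\beta>0$ is implicit there, since $\beta=0$ leaves the policy unchanged.

## 5 Examples

The proof does not depend on this section. The first example shows that (1) is sharp, and the other two explain the conventions of Section 2. In all three the input is constant and omitted, $h$ denotes the stored actions, and the starting state is zero.

**The constant is optimal.** Fix $\beta,L_\Pi\in(0,1)$ and $\delta,L_\ell>0$, and put $r=\beta\delta/(1-L_\Pi)$. With $\tau=1$ and actions in $[0,\infty)$, take

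$$\pi(h)=L_\Pi\min\{h,r\},\qquad\widehat\pi=\pi+\delta,\qquad\ell(h,y)=L_\ell\,y .$$

Both policies are $L_\Pi$-Lipschitz, and (A1)–(A4) hold with $\epsilon=L_\ell(L_\Pi r+\delta)$. The old roll-out stays at zero, so $L(\pi)=0$. The new actions are $r(1-L_\Pi^{t+1})$, so $L(\pi')\to L_\ell r$ as $T\to\infty$. For $K=\delta/(1-L_\Pi)$, the right side of (1) is

$$\beta L_\ell(L_\Pi r+\delta)+(1-\beta)L_\ell L_\Pi r=L_\ell r .$$

Hence every smaller $K$ fails for large $T$.

**Joint Lipschitz continuity cannot replace (A2).** With $\tau=1$, actions in $[0,1]$ and $\beta=1/2$, take

$$\pi(h)=h/10,\qquad\widehat\pi(h)=1-h/10,\qquad\ell(h,y)=y+h/10 .$$

Here $L_\Pi=0.1$ and $\epsilon=\delta=1$. The loss is affine, and it is Lipschitz in $(h,y)$ with $L_\ell=1.1$ in every $p$-norm. We have $L(\pi)=0$, and $\pi'\equiv1/2$ gives $L(\pi')=0.55$. Yet the right side of (1) is below $0.534$, even with the constant $K=11/9$ of [4]. So the original bound is false under this reading of "Lipschitz". Appendix B gives a bound that does hold for such losses.

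**The Euclidean norm on histories cannot replace the maximum.** With $\tau=2$, actions in $[0,\infty)$, $\beta=1/2$ and $R>0$, take

$$\pi(h)=\min\{0.6(h_1+h_2),R\},\qquad\widehat\pi=\pi+1,\qquad\ell(h,y)=y .$$

Both policies have Euclidean Lipschitz constant $0.6\sqrt2<1$. Also $\epsilon=R+1$, $\delta=L_\ell=1$ and $L(\pi)=0$. Since $\pi'(h)\ge\min\{h_1,h_2,R\}+1/2$, the smaller stored action gains at least $1/2$ every two steps until it reaches $R$. From then on $\pi'$ outputs $R+1/2$, so $L(\pi')\to R+1/2$. The right side of (1) is $R/2$ plus a constant independent of $R$, so the bound fails for large $R$ and $T$.

## A Theoretical Analysis

*Proof of Theorem 4.1.* Roll out $\pi$ and $\pi'$ from the same starting state on the same inputs, obtaining $(s_t,y_t)$ and $(s_t',y_t')$. Let $D=\max_{0\le t\le T}\|y_t'-y_t\|$. The two states at time $t$ can differ only in actions taken during the roll-outs, so $\|s_t'-s_t\|\le D$.

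At a time $t$ attaining the maximum, (A4) and (A3) give

$$D\le\|\pi'(s_t')-\pi(s_t')\|+\|\pi(s_t')-\pi(s_t)\|\le\beta\delta+L_\Pi D,\tag{2}$$

so $D\le\beta\delta/(1-L_\Pi)\le\beta K$.

At every time $t$, using first (A1) and (A4), and then (A2) and (A3),

$$\ell(s_t',y_t')\le\beta\epsilon+(1-\beta)\,\ell(s_t',\pi(s_t'))\le\beta\epsilon+(1-\beta)\big[\ell(s_t,y_t)+L_\ell L_\Pi D\big].\tag{3}$$

Substitute $D\le\beta K$, average over $t=1,\ldots,T$, take expectations and subtract $L(\pi)$. This gives (1). Under the stated condition on $\beta$, the right side of (1) is negative. $\square$

## B Two Variants

### B.1 Losses That Depend on Past Actions

Keep (A1), (A3) and (A4). In place of (A2), suppose that for states with the same input and all actions $y,y'$,

$$|\ell(s',y')-\ell(s,y)|\le L_S\|s'-s\|+L_\ell\|y'-y\| .$$

Inequality (2) is unchanged, and the bracket in (3) gains the term $L_SD$. Thus Theorem 4.1 holds with $L_\ell L_\Pi$ replaced by $L_S+L_\ell L_\Pi$.

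### B.2 Regression Quality on the Old Trajectory

Suppose that both $\pi$ and $\widehat\pi$ satisfy (A3). Suppose also that the loss depends only on the input and the action, and is convex and $L_\ell$-Lipschitz in the action. In place of (A4), assume only that $\|\widehat\pi(s_t)-\pi(s_t)\|\le\delta$ at the states visited by $\pi$. Write $L_\pi(\widehat\pi)=\mathbb E\big[\frac1T\sum_{t=1}^T\ell(s_t,\widehat\pi(s_t))\big]$ for the loss of $\widehat\pi$ on those states. Then

$$L(\pi')-L(\pi)\le\beta\big[L_\pi(\widehat\pi)-L(\pi)\big]+\frac{\beta L_\ell L_\Pi\delta}{1-L_\Pi}.\tag{4}$$

Theorem 5.6 of [3] is (4) with the last term divided by $1-\beta$.

*Proof.* Use $\pi'(s_t)$ as the intermediate action. It is within $\beta\delta$ of $y_t$. It is within $L_\Pi D$ of $y_t'$, because the convex combination $\pi'$ also satisfies (A3). So $D\le\beta\delta/(1-L_\Pi)$ as in (2), and

$$\ell(s_t',y_t')\le\ell(s_t,\pi'(s_t))+L_\ell L_\Pi D\le\beta\,\ell(s_t,\widehat\pi(s_t))+(1-\beta)\,\ell(s_t,y_t)+L_\ell L_\Pi D .$$

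Averaging over $t$ and taking expectations gives (4). $\square$
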